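# A Short Proof of the Deterministic Limit of a Bloom Filter with the Min-Rule

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper concerns the urn model introduced by Chabchoub, Fricker and Mohamed for a Bloom filter with $m$ counters, the min-rule with $d$ choices and an adaptive refreshment. Their main theorem states that, for a fixed finite capacity and a threshold $0<r<1$, the empirical distribution of the counters at refreshment times converges to a deterministic dynamical system as $m$ grows. A short proof is given. The point where the limiting differential equation reaches the threshold is a conserved quantity of that equation, and one Taylor expansion of this quantity bounds the mean square error of a whole cycle by $O(1/m)$, uniformly in the initial state. The proof covers every $d\ge1$ and, with a corrected drift, every distribution of flow sizes. A separate argument shows that, if flows of size one have positive probability, the dynamical system has a unique, globally attracting fixed point, on which the invariant measures concentrate.**

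## I. Introduction

Large flows (elephants) can be identified in Internet traffic by hashing packets to an array of counters, following Estan and Varghese [1]. Small flows (mice) gradually fill the array, so it has to be refreshed. In the algorithm studied by Chabchoub, Fricker and Mohamed [2], a packet increments the smallest of $d$ counters chosen among $m$. All positive counters are decremented whenever their proportion reaches a threshold $r$. False positives are then governed by the distribution of the counters just before a refreshment.

The main theorem of [2] says that, for large $m$, this distribution evolves from one refreshment to the next by a deterministic map $G$, which has a fixed point. The case $d=1$ is due to Chabchoub *et al.* [3]. The difficulty is that a cycle has random length. The proof in [2] first shows that this length is concentrated. It then uses two couplings, to replace the length by a deterministic number and that number by a Poisson variable. Finally it invokes the fluid limit of the supermarket model, due to Vvedenskaya *et al.* [4], which is needed uniformly in the initial state.

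General methods also apply. Warnke [5] gives a short proof of Wormald's differential equation method, from a maximal Azuma–Hoeffding inequality and Gronwall's lemma. Armbruster [6] obtains mean square convergence at deterministic times from moment equations. Darling and Norris [7, Theorem 4.3] treat the state at an exit time, by controlling the whole path and then enclosing the exit time between two deterministic times. Each route first approximates the process as a function of time, and a further step is needed for the random end of the cycle.

The aim here is to do without both steps. To each state, attach the point where the differential equation started from that state would reach the threshold. This prediction is the value of $G$ when the cycle begins, and it is the true state when the cycle ends. It is constant along solutions, so a packet changes its squared error by only $O(1/m^2)$ on average. A cycle has $O(m)$ packets on average, and the theorem follows.

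The ingredients have precedents. Pittel, Spencer and Wormald [8] build supermartingales from first integrals of a limiting differential system in their study of the $k$-core. Taylor expansions of functions defined through the flow are used for mean-field errors, at fixed times or in equilibrium, by Ying [9] and Gast [10]; see also [11, Lemma 6.1]. The contribution here is to choose the hitting point itself as the first integral, which reduces the theorem of [2] to one inequality.

For $d\ge2$, the uniqueness of the fixed point and the convergence of the invariant measures are left as conjectures in [2]. For $d=1$, uniqueness is proved in [3], as is convergence for capacity $2$. Both conjectures are proved below for mice of size one, and more generally when size one has positive probability. This part is not used in the proof of the main theorem.

Section II contains the proofs, and the main theorem is complete at the end of Section II-C, apart from one line on the existence of a fixed point. General mice sizes are treated in Section II-F. Section III discusses what the argument uses.

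## II. The urn and ball model

### A. Definition of the model

Fix integers $d,C\ge1$ and $r\in(0,1)$. There are $m$ urns of capacity $C$. Each ball, which represents a mouse of size one, selects $d$ distinct urns uniformly at random. It goes to the least loaded of them, with ties broken at random, and is lost if that urn is full.

When $\lceil rm\rceil$ urns are non-empty, a refreshment removes one ball from each of them. If this empties no urn, the next refreshment follows at once, in accordance with [2, Eq. (4)].

Put $r_m=\lceil rm\rceil/m$ and $b=(1+r)/2$. Throughout, $m$ is large enough that $m\ge d$ and $r_m\le b$. The norm $|\cdot|$ is Euclidean.

### B. The Markov chain of tail proportions

A configuration is described by the proportions $x_k$ of urns with at least $k$ balls. It is a point of

$$\Delta=\{x\in\mathbb R^C:\ 1\ge x_1\ge\dots\ge x_C\ge0\},$$

with the conventions $x_k=1$ for $k\le0$ and $x_{C+1}=0$. The proportions used in [2] are $w_k=x_k-x_{k+1}$, an invertible affine change of coordinates. Write $\Delta^{(\rho)}=\{x\in\Delta:x_1=\rho\}$.

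Let $U_n^m$ be the configuration just before the $n$th refreshment. Then $(U_n^m)_{n\ge0}$ is a Markov chain on a finite subset of $\Delta^{(r_m)}$. A refreshment acts as the shift

$$sx=(x_2,\dots,x_C,0).$$

A ball moves $x$ to $x+\xi/m$, for a random $\xi\in\{0,1\}^C$. If the $d$ urns were drawn independently, the mean of $\xi_k$ would be

$$f_k(x)=x_{k-1}^d-x_k^d .$$

Independent draws are distinct except with probability at most $d^2/m$. Also, $\xi_1=1$ whenever the first urn drawn is empty. Hence

$$|\mathbb E\xi_k-f_k(x)|\le d^2/m,\qquad \mathbb E\xi_1\ge1-x_1. \tag{1}$$

### C. Convergence to a dynamical system

Let $\varphi_t$ be the flow of $x'=f(x)$. Two textbook facts are used.

- The flow of a smooth vector field has an open domain and is smooth there, jointly in time and initial condition [12, Theorem 6.1].
- *Sign rule.* Suppose $e'+ae=q$, with $a,q$ continuous, $q\ge0$ and $e(0)\ge0$. Then $e(t)\ge0$ for $t>0$, strictly if $e(0)>0$ or if $q>0$ at positive times. This is seen by multiplying by $\exp\int_0^t a$.

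Along a solution, with $e=x_{k-1}-x_k$ and $f_k(x)$ factored as $ae$,

$$x_k'+x_k^{d-1}x_k=x_{k-1}^d,\qquad e'+ae=x_{k-2}^d-x_{k-1}^d. \tag{2}$$

By the sign rule and induction on $k$, a solution started in $\Delta$ stays in $\Delta$. It therefore exists for all $t\ge0$.

Let $F(z)=\int_0^z dy/(1-y^d)$. Since $x_1'=1-x_1^d$, the quantity $F(x_1)$ grows at unit speed. So for $x_1\le\rho<1$, the solution started from $x$ meets $\Delta^{(\rho)}$ exactly once, at the point

$$\Phi(\rho,x)=\varphi_{F(\rho)-F(x_1)}(x).$$

The map $\Phi$ is smooth near the compact convex set $\{(\rho,x):x\in\Delta,\ x_1\le\rho\le b\}$, so its first and second derivatives are bounded on that set. For $u\in\Delta$ with $u_1\le b$, define

$$\lambda(u)=F(u_1)-F(u_2),\qquad G(u)=\varphi_{\lambda(u)}(su)=\Phi(u_1,su). \tag{3}$$

The map $G$ preserves the first coordinate and is Lipschitz, say with constant $L$. On $\Delta^{(r)}$, where $u_2=r-w_1$, it is the map of [2, Eq. (1)].

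*Proposition 1:* If $U_0^m$ converges in distribution to a point $u$ of $\Delta^{(r)}$, possibly random, then $(U_n^m)_{n\ge0}$ converges in distribution to $(G^n(u))_{n\ge0}$.

*Proof:* Everything rests on the following estimate for one cycle.

*Lemma 1:* There is a constant $c=c(d,C,r)$ such that, for every initial state $u$ of the chain,

$$\mathbb E_u|U_1^m-G(u)|^2\le c/m .$$

In particular, $\sup_u\mathbb P_u(|U_1^m-G(u)|>\varepsilon)\le c/(m\varepsilon^2)$ for $\varepsilon>0$.

*Proof:* On the convex set $\{x\in\Delta:x_1\le r_m\}$, let

$$h(x)=|\Phi(r_m,x)-G(u)|^2 .$$

Then $h(su)=0$, and $h(x)=|x-G(u)|^2$ when $x_1=r_m$. The first and second derivatives of $h$ are bounded independently of $u$ and $m$. Points on the same solution have the same hitting point, so $\nabla h\cdot f=0$.

Throw a ball in a configuration $x$ with $x_1<r_m$. By Taylor's formula and (1),

$$\mathbb E\,h(x+\xi/m)-h(x)=\frac1m\nabla h(x)\cdot f(x)+O\Big(\frac1{m^2}\Big)\le\frac A{m^2}, \tag{4}$$

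with $A=A(d,C,r)$. The same ball raises $x_1$ by at least $(1-b)/m$ on average. So, with $c=A/(1-b)$, it does not increase the mean of

$$V(x)=h(x)+\frac cm\,(r_m-x_1).$$

Let $X_j$ be the configuration after $j$ balls, started from $su$ and frozen on reaching $\Delta^{(r_m)}$. Then

$$\mathbb E\,V(X_j)\le V(su)\le c/m .$$

Until the freeze, each ball enters an empty urn with probability at least $1-b$. Thus almost surely $X_j=U_1^m$ for large $j$, and then $V(X_j)=|U_1^m-G(u)|^2$. Bounded convergence gives the lemma. ∎

Take expectations in

$$|U_{n+1}^m-G^{n+1}(U_0^m)|\le|U_{n+1}^m-G(U_n^m)|+L\,|U_n^m-G^n(U_0^m)|.$$

By Lemma 1, the Markov property and induction,

$$\mathbb E\,|U_n^m-G^n(U_0^m)|\le(1+L+\dots+L^{n-1})\sqrt{c/m}.$$

Since $G$ is continuous, the proposition follows. ∎

Proposition 1 and Lemma 1 contain the statements with the same numbers in [2]. There, the time is written $F(r)-F(r-w_1)$ even when $u_1=r_m$. This changes $\lambda(u)$ and $G(u)$ by $O(1/m)$ uniformly, so it affects only the constant $c$.

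### D. The fixed point

The continuous map $G$ sends the compact convex set $\Delta^{(r)}$ into itself, so Brouwer's theorem gives a fixed point, as observed in [2]. The following stronger result does not use that theorem.

*Proposition 2:* The map $G$ has a unique fixed point $\bar u$ in $\Delta^{(r)}$, and $G^n\to\bar u$ uniformly on $\Delta^{(r)}$.

*Proof:* The idea is to measure how long one state must follow the flow to overtake another. This is an analogue of Hilbert's projective metric, as used by Birkhoff [13]. Write $x\le y$ for the coordinatewise order, and $x\ll y$ if $x_k<y_k$ for all $1\le k\le C$. The second part of the next lemma says that refreshing later leaves the urns emptier.

*Lemma 2:* Let $x,y\in\Delta$ and $t>0$.

(i) If $x\ll y$, then $\varphi_t(x)\ll\varphi_t(y)$.

(ii) If $x_1<1$, then $s\varphi_t(x)\ll\varphi_t(sx)$.

*Proof:* This is the classical comparison argument for cooperative systems. Let $y(t)$ be a solution in $\Delta$. Let $z(t)$ be a smooth path in $\Delta$ with $z(0)\le y(0)$ and $\eta=f(z)-z'\ge0$. Put $e=y-z$ and factor $y_k^d-z_k^d=a_ke_k$. Then

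$$e_k'+a_ke_k=y_{k-1}^d-z_{k-1}^d+\eta_k. \tag{5}$$

If $e_1(0)>0$ or $\eta_1>0$, the sign rule and induction on $k$ give $z(t)\ll y(t)$ for all $t>0$.

For (i), take $z(t)=\varphi_t(x)$, so that $\eta=0$. For (ii), take $y(t)=\varphi_t(sx)$ and $z(t)=sx(t)$, where $x(t)=\varphi_t(x)$. If $C\ge2$, then $\eta_1=1-x_1(t)^d>0$, $\eta_k=0$ for $1<k<C$, and $\eta_C=f_C(z)\ge0$. If $C=1$, then $\eta_1=1$. ∎

On $\Delta$ the field $f$ is nonnegative. It vanishes only at $(1,\dots,1)$, because $f_k(x)=1-x_k^d$ at the first $k$ with $x_k<1$. Every solution in $\Delta$ therefore increases to that point. So for $u,v\in\Delta^{(r)}$, the quantities

$$\theta(u,v)=\inf\{t>0:u\ll\varphi_t(v)\},\qquad D(u,v)=\theta(u,v)+\theta(v,u)$$

are finite. They are upper semicontinuous, since $\ll$ is an open condition. By continuity $u\le\varphi_{\theta(u,v)}(v)$, so $D(u,v)=0$ implies $u=v$.

Suppose that $t>0$ and $u\le\varphi_t(v)$. By Lemma 2(ii), $su\le s\varphi_t(v)\ll\varphi_t(sv)$. Applying $\varphi_{\lambda(u)}$, which preserves $\ll$, gives

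$$G(u)\ll\varphi_{t+\lambda(u)}(sv).$$

The first coordinate on the right exceeds $r$, so $t'=t+\lambda(u)-\lambda(v)$ is positive and the right side is $\varphi_{t'}(G(v))$. The inequality persists when $t'$ is slightly decreased. Hence

$$\theta(G(u),G(v))<t+\lambda(u)-\lambda(v).$$

Taking the infimum over $t$ gives $\theta(G(u),G(v))\le\theta(u,v)+\lambda(u)-\lambda(v)$. This is strict if $\theta(u,v)>0$, because $t=\theta(u,v)$ is then allowed. Add the inequality with $u$ and $v$ exchanged. The terms in $\lambda$ cancel, leaving

$$D(G(u),G(v))\le D(u,v),\quad\text{strictly if }D(u,v)>0. \tag{6}$$

The end of the proof is the usual compactness argument for contractive maps (compare Edelstein [14]). The set $\Omega=\bigcap_nG^n(\Delta^{(r)})$ is a decreasing intersection of non-empty compact sets. Each $x\in\Omega$ has a preimage in $\Omega$, since the sets $G^{-1}(\{x\})\cap G^n(\Delta^{(r)})$ are also non-empty, compact and decreasing.

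By upper semicontinuity, $D$ attains its maximum on $\Omega\times\Omega$, at a pair $(G(u),G(v))$ with $u,v\in\Omega$. If this maximum were positive, (6) would make $D(u,v)$ larger still. So $D$ vanishes on $\Omega\times\Omega$, and $\Omega$ is a single point $\bar u$, which is fixed. Every fixed point lies in $\Omega$. The compact sets $G^n(\Delta^{(r)})$ decrease to $\{\bar u\}$, which gives the uniform convergence. ∎

### E. Limit of the invariant measures

*Proposition 3:* For each $m$, let $\pi_m$ be an invariant probability measure of $(U_n^m)_{n\ge0}$. Every limit point of $(\pi_m)$ is invariant under $G$, and $\pi_m$ converges weakly to $\delta_{\bar u}$.

*Proof:* Let $\pi_m\to\pi$ along a subsequence. Then $\pi$ is carried by $\Delta^{(r)}$. Start the chain from $\pi_m$, so that $U_1^m$ also has law $\pi_m$. Proposition 1, along this subsequence, gives $\pi=G(\pi)$. By Proposition 2, $\pi=G^n(\pi)\to\delta_{\bar u}$. Since $\Delta$ is compact, the whole sequence converges. ∎

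### F. Mice of arbitrary size

As in [2, Section II-G], let balls now arrive in batches of independent sizes, with law $(p_j)_{j\ge1}$. A whole batch goes to the least loaded selected urn, and the overflow is lost. No moment assumption is made.

A batch of size $j$ raises $x_k$ exactly when the load of its urn is at least $k-j$ and less than $k$. The drift is therefore

$$f_k(x)=\sum_{j\ge1}p_j\,(x_{k-j}^d-x_k^d), \tag{7}$$

and $G$ is defined by (3) with this field.

In [2, Eq. (12)] the sum stops at $j=k$. This omits the batches larger than $k$ that enter an empty urn. It would give $f_1=p_1(1-x_1^d)$, which for $p_1<1$ disagrees with the time $\lambda$ used there. Formula (7) is the corrected form.

*Proposition 4:* With the drift (7), Proposition 1 and Lemma 1 hold for every $(p_j)$, with constants that may depend on it. So do the existence of a fixed point and the invariance of the limit points of $(\pi_m)$. If $p_1>0$, Propositions 2 and 3 hold in full.

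*Proof:* A batch still moves $x$ to $x+\xi/m$ with $\xi\in\{0,1\}^C$, and (1) holds for the same reasons. The field is still polynomial, with $f_1=1-x_1^d$. With $ae=x_{k-1}^d-x_k^d$ as before, the right sides in (2) become

$$\sum_jp_jx_{k-j}^d\qquad\text{and}\qquad\sum_jp_j(x_{k-1-j}^d-x_{k-j}^d).$$

They are nonnegative by the same induction. Section II-C, Brouwer's theorem and the invariance of limit points use nothing else about $f$.

In Section II-D, $f$ is still nonnegative on $\Delta$ with the same single zero. The right side of (5) becomes

$$\sum_jp_j(y_{k-j}^d-z_{k-j}^d)+\eta_k .$$

In Lemma 2(ii), $\eta_k=p_k(1-x_1(t)^d)$ for $k<C$, and $\eta_C=f_C(z)\ge0$, with $\eta_1=1$ if $C=1$. If $p_1>0$, then $\eta_1>0$, and the term $j=1$ passes strict positivity from $e_{k-1}$ to $e_k$. Lemma 2 follows, and the rest is unchanged. ∎

The condition $p_1>0$ cannot simply be dropped. For $C=2$ and $p_2=1$, the map $G$ exchanges $(r,r)$ and $(r,0)$, so its iterates need not converge.

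## III. Discussion

The probabilistic content of Proposition 1 is the one-ball inequality (4). The proof needs no concentration of the cycle length, no coupling with a Poisson system, no maximal or exponential inequality and no fluid limit theorem. Uniformity in the initial state comes from the bounds on the derivatives of $\Phi$.

Even the smooth dependence of the flow on its initial condition is only a convenience in Lemma 1. Let $\gamma(z)=\Phi(z,su)$ be the single solution started from $su$, parametrized by its first coordinate. The equation $\gamma'=f(\gamma)/(1-z^d)$ bounds $\gamma'$ and $\gamma''$ directly. For $u_2\le x_1\le r_m$, replace $h$ by $e^{-\kappa x_1}|x-\gamma(x_1)|^2$. Writing $\gamma$ for $\gamma(x_1)$,

$$\nabla h\cdot f=e^{-\kappa x_1}\Big(2(x-\gamma)\cdot\big(f(x)-f(\gamma)\big)-\kappa(1-x_1^d)|x-\gamma|^2\Big).$$

This is nonpositive once $\kappa(1-b)$ is at least twice the Lipschitz constant of $f$ on $\Delta$. So (4) still holds, and Lemma 1 follows with an extra factor $e^\kappa$.

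The methods of [5], [7] give more in other directions, namely exponential tail bounds and control of the path between refreshments. The theorem of [2] requires neither. The constants obtained here depend on $C$ and $r$, and no rate is claimed in Propositions 2 and 3.

## IV. Conclusion

For finite capacity, the deterministic limit of the filter follows from one Taylor expansion of the predicted end point of a cycle. The mean square error per cycle is $O(1/m)$ for every $d$ and every mice size distribution. When mice of size one have positive probability, comparing early and late refreshments also shows that the stationary distribution of the counters has a single deterministic limit.
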